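# Vanishing Initialization Learns Modular Addition with One Frequency and without Grokking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the trajectory of unregularized cross-entropy gradient flow (GF) on addition modulo a prime $p$. The model is a multiplicative network with complex weights and vanishing Gaussian initialization, trained on a random part of the addition table. At every width $H\ge p$ it can fit any labelling of the table. We prove that GF nevertheless learns addition exactly from a fraction $O((\log H)^{-1/2}+p^{-1/4})$ of the entries. It does so without grokking: at all times, the losses of all $p^2$ input pairs, seen or unseen, agree up to a factor $1+o(1)$. The mechanism is a race between activation clocks. The hidden unit with the earliest clock grows into one Fourier character, and it reduces the error so quickly that no other unit ever activates. The limiting normalized margin is smaller than the optimal one by a factor $\Omega(p^2/\sqrt{\log p})$.

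## 1 Introduction [Appendix A1]

Modular addition is a standard test of why a network that could memorize its data finds a rule instead. Networks trained on part of the table often fit it long before they predict the rest, a delay called *grokking* (Power et al., 2022). The prevailing explanation is that an overfitting phase is followed by a slow drift towards large margin, usually driven by weight decay (Lyu et al., 2024; Mohamadi et al., 2024).

This leaves two questions open. First, why does the delay disappear at small initialization? Experiments show that it does (Liu et al., 2023; Mohamadi et al., 2024, Figure 1), but we know of no proof for modular addition. Second, which solution does GF select without regularization? General theory gives convergence to *some* KKT point of the margin problem, provided the data have already been fitted (Lyu and Li, 2020; Ji and Telgarsky, 2020). It does not identify that point or show that it generalizes.

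We answer both questions for the complex multiplicative network. The analysis has three steps. We first show that the earliest unit to leave the origin does so along a Fourier character, despite the missing data. We then follow this unit for infinite time. Finally, we show that the force on every other unit has a time integral too small to activate it.

**Relation to prior work.** The key idea comes from Yarotsky, Golikov and Gusev (2026). For squared loss on the full table, they attach to each unit–frequency pair an *activation clock*, a blow-up time fixed by the initialization. They prove that GF processes these clocks greedily. They do not treat cross-entropy or generalization. Appendix A1 gives a fuller comparison.

**Our contributions.**

- **Clocks on an incomplete table.** The earliest clock selects a Fourier character even when a vanishing fraction of the table is observed (Proposition 1).
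- **Generalization without grokking.** Training and test losses agree along the whole trajectory and tend to zero, and exactly one frequency is learned (Theorem 1).
- **Separation from margin maximization.** In a wide enough network, every labelling of the table admits a larger margin than the one GF attains (Corollary 1).

## 2 Setup and activation clocks [Appendix A2]

**Model and data.** The symbol $\mathbb E$ denotes the uniform average over arguments in $\mathbb Z_p$. For $a:\mathbb Z_p\to\mathbb C$, let $|a|_n=(\mathbb E|a(x)|^n)^{1/n}$ and $|a|=|a|_2$. Gradients refer to the real inner product $\operatorname{Re}\mathbb E\,\bar aa'$, summed over components. Put $\chi_r(x)=e^{2\pi irx/p}$.

The weights $U$ consist of $H$ *atoms* $\theta_h=(a_h,b_h,c_h)$. The logits and the loss of an input pair are

$$f(x,y,z)=\operatorname{Re}\sum_{h=1}^Ha_h(x)b_h(y)c_h(z),\qquad \ell(x,y)=\log\sum_ze^{f(x,y,z)-f(x,y,x+y)}.$$

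The training set $\Omega\subset\mathbb Z_p^2$ contains each pair independently with probability $q$. Write $\zeta=q^{-1}\mathbf 1_\Omega-1$ and $\mathbb E_\Omega\varphi=\mathbb E(1+\zeta)\varphi$. We study

$$\frac{dU}{dt}=-\nabla L(U),\qquad L=\mathbb E_\Omega\,\ell,\qquad \theta_h(0)=\sigma g_h. \tag{1}$$

The Fourier coefficients of the $g_h$ are independent standard complex Gaussians, independent of $\Omega$. Up to a constant change of time, (1) is ordinary GF on the mean training loss from i.i.d. Gaussian weights.

The mean $\mathbb Ec_h$ is conserved and does not affect $\ell$, so we set it to zero. Throughout, we assume

$$H\ge p,\qquad \eta:=q^{-1}\big((\log H)^{-1/2}+p^{-1/4}\big)\le\eta_0, \tag{2}$$

where $\eta_0$ is a small absolute constant. Asymptotic statements refer to $p\to\infty$, uniformly under (2).

**Activation clocks.** Near the origin, $L=\text{const}-\sum_hF(\theta_h)+O(|U|^6)$, where

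$$F(a,b,c)=\operatorname{Re}\mathbb E_\Omega\,a(x)b(y)c(x+y).$$

In the slow time $\sigma t$, the rescaled atom $\theta_h/\sigma$ therefore converges, as $\sigma\to0$, to the *isolated flow*

$$\theta'=\nabla F(\theta),\qquad\theta(0)=g_h. \tag{3}$$

Its blow-up time $\tau_h\in(0,\infty]$ is the *clock* of atom $h$. The convergence is uniform on compact subsets of $[0,\min_h\tau_h)$.

## 3 The first clock selects a frequency [Appendix A3]

For $q=1$, the flow (3) splits into the scalar flows of Yarotsky et al. (2026), one for each frequency. Missing data couple all the frequencies. The earliest activation is still close to a single one.

**Proposition 1 (First activation).** *With probability $1-o(1)$, the smallest clock is finite and belongs to a unique atom $h_*$. Along its isolated flow, $\sqrt3\,\theta/|\theta|$ converges to a point $\theta_*$ with $\nabla F(\theta_*)=\lambda_*\theta_*$ and $\lambda_*>0$. This point is within $O(\eta)$ of $(\alpha\chi_r,\beta\chi_r,\gamma\bar\chi_r)$ for some $r\ne0$ and unit scalars with $\alpha\beta\gamma=1$.*

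**Proof idea.** The luckiest of the $pH$ atom–frequency pairs blows up in slow time of order $(\log pH)^{-1/2}$. Under (2), sampling noise has little effect over so short a time.

## 4 One atom learns the whole table [Appendix A4]

**Theorem 1 (One frequency, no grokking).** *Under (2), with probability $1-o(1)$ over $\Omega$ and $(g_h)$, there are $r\neq0$ and $\sigma_0>0$ such that for every $\sigma<\sigma_0$ the solution of (1) has the following properties.*

1. *For all $t\ge0$,*
$$\max_{(x,y)\in\mathbb Z_p^2}\ell_t(x,y)\le(1+p^{-1/20})\min_{(x,y)\in\mathbb Z_p^2}\ell_t(x,y).$$
2. *All these losses tend to zero. In particular, the entire table is eventually classified correctly.*
3. *All atoms but one stay of size $O(\sigma)$, with a constant independent of $t$ and $\sigma$. For some $A(t)\to\infty$,*
$$\frac{f_t(x,y,z)}{A(t)}\to\cos\frac{2\pi r(x+y-z)}p,\qquad |U(t)|^2\sim3A(t)^{2/3}.$$

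Thus $O(p^2/\sqrt{\log p})$ examples suffice at width $p$, and the bound improves as the network widens.

**Proof idea.** As the winning atom grows, its predictions concentrate on a shrinking window of labels. We measure its deviation from a character in a norm adapted to this window. In that norm the rescaled loss is uniformly convex near the character. We control the first-order effect of sampling entry by entry, and bound the remainder with two Lyapunov functions. The other atoms feel a force proportional to the error probability, whose time integral is finite.

## 5 Comparison with maximum margin [Appendix A5]

The *normalized margin* of $U$ on a labelled set is the smallest gap between a correct and an incorrect logit, divided by $|U|^3$.

**Corollary 1.** *In Theorem 1, the normalized training margin converges to $3^{-3/2}(1-\cos(2\pi/p))\asymp p^{-2}$. The optimal margin is $\Omega((\log p)^{-1/2})$. If $H\ge p\lceil8\log p\rceil$, every labelling $\mathbb Z_p^2\to\mathbb Z_p$ is realized with normalized margin $\Omega(p^{-1}(\log p)^{-1/2})$.*

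At such widths, no bound based only on this margin can explain why the learned classifier generalizes.

## 6 Discussion

**Results and significance.** Small initialization alone selects the rule among all the labellings the network can represent. Neither regularization nor a memorization phase is needed.

**Why cross-entropy differs from squared loss.** Under squared loss, learning one frequency leaves the force on the others unchanged, so their clocks keep running. Under cross-entropy, one frequency already separates the data, because $p$ is prime. At late times the winner's norm $\rho$ grows at a rate proportional to $\rho^2$ times the error probability. Since $\int^\infty\rho^{-2}d\rho<\infty$, the other clocks advance by only a finite amount.

**Limitations and open directions.** The theorem concerns the complex multiplicative model, whereas the experiments cited above use real networks. We do not quantify $\sigma_0$ or claim that (2) is sharp. For composite moduli a single character need not separate the labels, so several activations may occur.

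---

Appendix A$j$ supports Section $j$. The constants $C,C_i,c_i$ and those implied by $O,\lesssim,\asymp$ are absolute, and $p$ is large.

## A1 Introduction: context and related work

**Prior work.** Morwani et al. (2024) show that maximum-margin quadratic networks on the full table use every frequency. Mohamadi et al. (2024) prove generalization from $\tilde O(p^{5/3})$ examples for networks with large $\ell_\infty$-normalized margin. Both results describe solutions with a given margin rather than a training trajectory. He et al. (2026a,b) analyze frequency competition from small initialization on the full table. Neelakantan Memana (2026) shows that alignment with one frequency can fail for a ReLU neuron.

Several of our ingredients have precedents. Kumar and Haupt (2025) study escape from the origin along critical directions of a correlation function. Edelman et al. (2023) trade width against data through lucky neurons. Pezeshki et al. (2021) and Allen-Zhu and Li (2023) show that a feature learned early can suppress others under cross-entropy. Vardi et al. (2022) construct examples in which GF misses the maximum margin.

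**Our contribution and differences.** We follow the unmodified flow on a random subset of the table from initialization to $t=\infty$, with no assumption on the margin it reaches. Our sample size exceeds that of Mohamadi et al. (2024), but the guarantee applies to the classifier that training produces, at every time.

## A2 Setup: properties of the training set

Put $\delta=\sqrt{\log p/(qp)}$. By (2), $\delta\le p^{-3/8}\sqrt{\log p}$.

**Lemma 1 (Sampling).** *With probability $1-o(1)$, the following hold for all functions on $\mathbb Z_p$.*

*(a) For $X,X'\in\{x,y,x+y\}$, possibly equal, $|\mathbb E\,\zeta\,\varphi(X)\varphi'(X')|\lesssim\delta|\varphi||\varphi'|$.*

*(b) $|\mathbb E\,\zeta\,a(x)b(y)c(x+y)|\lesssim|a|_4|b||c|/(q\sqrt p)$, and likewise with the $4$-norm on $b$ or on $c$.*

*Proof.* We use Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13), applied to the symmetric dilation. Suppose a $p\times p$ matrix has independent centered entries bounded by $b_0$, and its row and column variance sums are at most $v_0$. Then its norm exceeds $C\sqrt{v_0}+t$ with probability at most $2p\exp(-t^2/Cb_0^2)$.

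For $X\ne X'$, this gives (a) with $v_0=p/q$ and $b_0=1/q$. For $X=X'$, Bernstein's inequality gives $|\mathbb E[\zeta\mid X]|_\infty\lesssim\delta$.

For (b), let $S\subset\mathbb Z_p$ have size $n$. The matrix $\zeta(z-y,y)\mathbf 1_S(z-y)$ has $v_0\le n/q$. A union bound over all $S$ shows that its norm is $O(q^{-1}\sqrt{n\log(2ep/n)})$. If $a\ge0$ and $|a|_4=1$, write $a=\int_0^\infty\mathbf 1_{a>t}\,dt$. The level sets have size at most $p\min(1,t^{-4})$, so the norms integrate to $O(\sqrt p/q)$. Normalization divides this by $p$. A general $a$ splits into four nonnegative parts, and the other two cases are identical. ∎

From now on we assume the conclusion of Lemma 1.

## A3 The first clock selects a frequency: proof

Expand $a=\sum a_r\chi_r$, $b=\sum b_r\chi_r$ and $c=\sum c_r\bar\chi_r$, and put $\theta[r]=(a_r,b_r,c_r)$. Then $F=F_0+F_1$, where $F_0=\operatorname{Re}\sum_{r\ne0}a_rb_rc_r$ and $F_1$ is the real part of the form in Lemma 1(b). Since $|\cdot|_4\le p^{1/4}|\cdot|$, we have $|F_1|\lesssim\eta|a||b||c|$. Let $M=\sqrt{\log(pH)}$. Time in this appendix is slow time.

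**Step 1: a truncated flow.** Let $\Pi_0$ project each triple $\theta[r]$ onto the ball of radius $20M$. Let $\Pi_1$ be the metric projection onto the convex set on which all three factors have $4$-norm at most $R=C_1(\sqrt p+Mp^{1/4})$. For each atom, define

$$\tilde\theta'=\nabla F_0(\Pi_0\tilde\theta)+\nabla F_1(\Pi_1\tilde\theta),\qquad\tilde\theta(0)=g,\qquad0\le t\le2/M.$$

The two terms have Lipschitz constants $O(M)$ and $O(R/(q\sqrt p))=O(C_1\eta M)$. If $\eta\le1/C_1$, then $\tilde\theta(t)$ is an $O(1)$-Lipschitz function of $g$, with a constant independent of $C_1$.

Both terms commute with changing the signs of any two factors, and so both have mean zero over $g$. A centered Lipschitz function of a Gaussian vector is subgaussian at the scale of its Lipschitz constant. Applying this to point values and to Fourier coefficients gives two facts:

- The variable $|g|_4+\int_0^{2/M}|\tilde\theta'|_4\,dt$ has mean $O(\sqrt p)$ and Lipschitz constant $O(p^{1/4})$.
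- The variable $\int_0^{2/M}|\nabla F_1(\Pi_1\tilde\theta)[r]|\,dt$ has mean and Lipschitz constant $O(C_1\eta)$.

Fix $C_1$ large. By Gaussian concentration and a union bound, with probability $1-o(1)$, for all atoms and frequencies,

$$\Pi_1\tilde\theta=\tilde\theta,\qquad\int_0^{2/M}|\nabla F_1(\tilde\theta)[r]|\,dt\lesssim\eta M. \tag{4}$$

**Step 2: few frequencies are truncated.** We have $\mathbb P(|g[r]|^2>2M^2/3)\lesssim M^4e^{-2M^2/3}$ and $p\le e^{M^2/2}$. The probability that some atom has seven such frequencies is at most $H(CM^4e^{-M^2/6})^7=o(1)$. We may also assume that all $|g[r]|\le2M$.

The inequality $|\nabla\operatorname{Re}(z_1z_2z_3)|\le|z|^2/\sqrt3$ and (4) give

$$|\tilde\theta[r](t)|\le|g[r]|+C\eta M+\frac1{\sqrt3}\int_0^t|\tilde\theta[r]|^2.$$

Since $\sqrt{3/2}-2/\sqrt3>1/20$, a triple with $|g[r]|^2\le2M^2/3$ stays below $20M$ when $\eta$ is small. The at most six remaining triples stay $O(M)$, by the truncation and (4). Hence

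$$|\tilde\theta'-\nabla F(\tilde\theta)|\lesssim M^2,\qquad\|\nabla^2F(\tilde\theta)\|\lesssim M.$$

**Step 3: an early blow-up has a large normalized value.** Rescale time by $M$, so that the horizon is $2$, and put $Y=(\theta-\tilde\theta)/M$. Since $\nabla F$ is quadratic, Step 2 gives

$$|Y'-\nabla F(Y)|\le C_2(1+|Y|),\qquad Y(0)=0.$$

Let $Z=F(Y)/|Y|^2$, so that $|Z|\le|Y|$. Let $t_*$ be the first time at which $Z=\max(6,3C_2)$. Up to $t_*$, Gronwall's inequality gives $|Y|\le C_3$.

Put $\phi=F(Y)/|Y|^3$, and let $G_0$ be the length of the spherical gradient of $F$ at $Y/|Y|$. As long as $Z\ge\max(6,3C_2)$,

$$\phi'\ge|Y|G_0^2-2C_2G_0\ge-C_2^2/|Y|,\qquad(\log|Y|)'\ge3Z-2C_2.$$

Thus $(\log\phi)'\ge-C_2^2/Z$, and $Z=\phi|Y|$ satisfies $Z'\ge2Z^2$. This has two consequences.

- If $t_*\le1.9$, the flow blows up before time $1.9+1/12<2$.
- If the flow blows up before time $2$, then $t_*$ is reached and $\phi\ge c_1>0$ afterwards. Since $\tilde\theta$ is bounded, $\liminf F(\theta)/|\theta|^3\ge c_1$ at the blow-up.

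The constant $c_1$ does not depend on $\eta$.

**Step 4: some clock is early.** A Gaussian triple lies within distance $1$ of $0.55M(1,1,1)$ with probability at least $e^{-0.95M^2}$. With probability $1-o(1)$, this happens for some atom and some $r\ne0$.

Suppose this atom does not blow up before time $2$. Then $|Y|\le C_3$ on $[0,1.9]$, and there $|\nabla F_1(\theta)-\nabla F_1(\tilde\theta)|\lesssim\eta M^2$. So $z=\theta[r]/M$ is bounded by an absolute constant. By (4), it solves $z'=\nabla\operatorname{Re}(z_1z_2z_3)$ up to a forcing with $L^1$ norm $O(\eta)$. The unforced solution from $0.55(1,1,1)$ blows up at $1/0.55<1.9$. For small $\eta$ and large $p$, this contradicts continuous dependence.

The smallest clock is therefore less than $2/M$. Given $\Omega$, the clocks are independent and satisfy $\tau(\varrho g)=\tau(g)/\varrho$ for $\varrho>0$. Since $|g|$ has a density and is independent of $g/|g|$, finite clocks are almost surely distinct.

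**Step 5: the limiting direction.** The direction $\theta/|\theta|$ follows gradient ascent of $F$ on the sphere in the time $\int|\theta|\,dt$, which diverges at blow-up. An analytic gradient flow on a compact manifold converges (Łojasiewicz, 1984). For a diffeomorphism, the initial points converging to a fixed point with an expanding eigenvalue form a null set (Lee et al., 2019). Applied to the time-one map, this shows that the limit almost surely has a negative semidefinite spherical Hessian.

Normalize the limit by $|\theta_*|^2=3$. Then $\nabla F(\theta_*)=\lambda_*\theta_*$, each factor has norm one, and $\lambda_*=F(\theta_*)\ge c_1$. The operator $\nabla^2F(\theta_*)$ has eigenvalue $2\lambda_*$ on $\theta_*$ and is at most $\lambda_*$ on $\theta_*^\perp$.

Since $\lambda_*-O(\eta)\le F_0(\theta_*)\le\max_{r\ne0}|a_r|$, the component $P$ of $\theta_*$ at some frequency $r\ne0$ has $|P|\gtrsim1$. Moreover,

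$$\nabla^2F(\theta_*)P=2\nabla F_0(P)+O(\eta)=2\lambda_*P+O(\eta).$$

By the spectral gap, $P$ is within $O(\eta)$ of a multiple of $\theta_*$, and hence $|\theta_*-P|\lesssim\eta$. The equation $\overline{b_rc_r}=\lambda_*a_r+O(\eta)$ then gives $a_rb_rc_r=1+O(\eta)$. This proves Proposition 1. ∎

## A4 One atom learns the whole table: proof and details

Multiplying $x,y,z$ by $r$ preserves the law of $\Omega$ and the conclusion of Lemma 1. The only further random event, in Lemma 3, fails with probability at most $p^{-2}$ for each $r$. After a union bound we may take $r=1$, and we write $\chi=\chi_1$.

### A4.1 Coordinates and an adapted norm

Define the real vector spaces

$$\mathcal W=\{(u,v,w):\mathbb E\bar\chi w=0\},\qquad\mathcal V=\{(u,v,w)\in\mathcal W:\mathbb Eu=\mathbb Ev=\mathbb Ew\in i\mathbb R\}.$$

An atom whose direction is close to the character has a unique representation

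$$\big(\alpha\chi(1+u),\ \beta\chi(1+v),\ \gamma\bar\chi(1+w)\big),\qquad A:=\alpha\beta\gamma>0, \tag{5}$$

with $\Delta=(u,v,w)\in\mathcal V$ small. Set $\rho=A^{1/3}$ and $s=\log\rho$. A prime now denotes $d/ds$.

Represent residues $j$ in $(-p/2,p/2)$, and put

$$\omega_j=e^{2\pi ij/p},\qquad D_j=1-\operatorname{Re}\omega_j,\qquad d_jw(z)=\bar\omega_jw(z+j)-w(z).$$

For the atom (5), the logit of $x+y+j$ minus that of $x+y$ equals $-AD_j+\psi_j$, where

$$\psi_j=A\operatorname{Re}\big[(1+u(x))(1+v(y))\,d_j(1+w)(x+y)\big]+AD_j.$$

Note that $\psi_0=0$, and that $\psi_j=0$ when $\Delta=0$. Let $\mu_j\propto e^{-AD_j}$ be the softmax distribution at $\Delta=0$. The loss of this atom alone is

$$\ell=-\log\mu_0+\log\sum_j\mu_je^{\psi_j}. \tag{6}$$

We use the following functions of $s$.

| Quantity | Meaning |
|---|---|
| $k=\min(\max(1,\sqrt A),p)$ | $\mu$ has width about $p/k$ |
| $\langle j\rangle=1+k\lvert j\rvert/p$ | distance in units of that width |
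| $J=\max(1,\lfloor p/8k\rfloor)$ | a shift comparable to that width |
| $m=\min(A,1)$, $B=1+A/p^2$ | scales for small and large $A$ |
| $\lambda=1-\mu_0$ | error probability at $\Delta=0$ |
| $\kappa=A\sum_j\mu_jD_j$ | radial force at $\Delta=0$ |
| $\varepsilon=\kappa/B$, $\nu_j=\mu_j/\varepsilon$ | normalizations |

For a small $c_2>0$,

$$A\asymp mBk^2,\quad\varepsilon\asymp m\lambda,\quad|\varepsilon'|\lesssim1,\quad\sum_{j\ne0}(\nu_j+|\nu_j'|)e^{c_2\langle j\rangle^2}\lesssim\frac1m. \tag{7}$$

To see this, use $D_j\asymp j^2/p^2$. For $A\le p^2$ we have $\mu_j\asymp(k/p)e^{-AD_j}$, $\lambda\asymp1$ and $\kappa\asymp m$. Also $|(\log\mu_j)'|\lesssim\langle j\rangle^2$ and $|(\log\kappa)'|\lesssim1$. For $A\ge p^2$ we have $\lambda\asymp e^{-AD_1}$, $\kappa\asymp B\lambda$, and, for $j\neq0$,

$$\nu_j=\frac BA\,\frac{e^{-A(D_j-D_1)}}{\sum_{n\ne0}D_ne^{-A(D_n-D_1)}},\qquad A(D_j-D_1)\gtrsim B(j^2-1).$$

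For $\xi\in\mathbb C$, let $[\xi]=|\operatorname{Re}\xi|+k|\operatorname{Im}\xi|$ and $[\xi]_\circ=|\operatorname{Re}\xi|+|\operatorname{Im}\xi|/k$. Then

$$[\xi_1\xi_2]\le[\xi_1][\xi_2],\qquad|\operatorname{Re}\xi_1\xi_2|\le[\xi_1][\xi_2]_\circ,\qquad k^2[d_j1]_\circ\lesssim\langle j\rangle^2. \tag{8}$$

For $n\in\{2,\infty\}$, define

$$\|\Delta\|_n=B\Big(\big|[u]\big|_n+\big|[v]\big|_n+k^2\max_j\langle j\rangle^{-2}\big|[d_jw]_\circ\big|_n\Big).$$

Write $\|\cdot\|=\|\cdot\|_2$, and let $\|\cdot\|_*$ be its dual norm on $\mathcal V$. On $\mathcal W$,

$$B|\Delta|\lesssim\|\Delta\|\lesssim Bk^2|\Delta|,\qquad\|\Delta\|\le\|\Delta\|_\infty\le\sqrt p\,\|\Delta\|. \tag{9}$$

Only the first inequality needs an argument. The function $\bar\chi w$ has mean zero. Shifting it by $|j|\le J$ changes it by $|d_jw|\lesssim\|\Delta\|/(Bk)$, and every shift is a sum of $O(k)$ such shifts. Averaging over all shifts gives $|w|\lesssim\|\Delta\|/B$.

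### A4.2 Geometry near a character

Define

$$\Phi(s,\Delta)=\varepsilon^{-1}\mathbb E_\Omega\log\sum_j\mu_je^{\psi_j}\ \text{ on }\mathcal W,\qquad\Psi=\Phi+\tfrac B2|\Delta|^2\ \text{ on }\mathcal V.$$

Let $N(s)=\nabla\Psi(s,0)$. Let $Q(s)$ be the Hessian of $\Psi$ at $0$ for the full table, that is, for $\zeta=0$. Put $|\zeta|_{\rm m}=\sum_{X\in\{x,y,x+y\}}|\mathbb E[\zeta\mid X]|$, which is $O(\delta)$ for our training set. Let $e_1,e_2,e_3$ be the constant triples $(1,0,0),(0,1,0),(0,0,1)$, and let $\mathbf 1$ be their sum.

**Lemma 2 (Local geometry).** *There is $c_3>0$ such that the following hold for all $s$ whenever $\|\Delta\|_\infty\le c_3$.*

*(a) $\langle Z,QZ\rangle\asymp\|Z\|^2$ and $\|Q'Z\|_*\lesssim\|Z\|$ for $Z\in\mathcal V$.*

*(b) $N$ is linear in $\zeta$, and $\|N\|_*+\|N'\|_*\lesssim|\zeta|_{\rm m}$ for every real array $\zeta$.*

*(c) $\|(\nabla^2\Psi(\Delta)-Q)Z\|_*\lesssim(\delta+\|\Delta\|_\infty)\|Z\|$ and $|\Psi|+|\partial_s\Psi|\lesssim\delta\|\Delta\|+\|\Delta\|^2$.*

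*(d) On $\mathcal W$, $|\langle\nabla\Phi,Z\rangle|\lesssim\|Z\|$ and $\langle\nabla\Phi,e_n\rangle=-B(1+O(\delta+\|\Delta\|))$.*

*Proof.* **Step 1: upper bounds.** For $Z=(u,v,w)$, put

$$S_j(Z)=B\big([u(x)]+[v(y)]+k^2\langle j\rangle^{-2}[d_jw(x+y)]_\circ\big).$$

By (7) and (8), $|\psi_j|\lesssim m\langle j\rangle^2\|\Delta\|_\infty$. The derivative of $\psi_j$ in directions $Z_1,\dots,Z_n$ is $O(m\langle j\rangle^2\prod_lS_j(Z_l))$. Also $\partial_s\psi_j=3\psi_j$.

The differential of the integrand of $\Phi$ is

$$\frac{\sum_{j\ne0}\nu_je^{\psi_j}\,d\psi_j}{1+\varepsilon\sum_{j\ne0}\nu_j(e^{\psi_j}-1)}.$$

For small $c_3$, the denominator lies in $[1/2,2]$. By (7), each derivative of order $n=1,2,3$, and its $s$-derivative, is bounded by a sum of products $\prod_lS_{j_l}(Z_l)$. The weights in this sum do not depend on $(x,y)$ and total $O(1)$.

Lemma 1(a) gives $\mathbb E_\Omega S_j(Z)^2\lesssim\|Z\|^2$. Hence the first three derivatives of $\Phi$ and of $\partial_s\Phi$ are bounded by constant multiples of

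$$\|Z_1\|,\qquad\|Z_1\|\|Z_2\|,\qquad\|Z_1\|\|Z_2\|\|Z_3\|_\infty. \tag{10}$$

At $\Delta=0$, the first two derivatives of the integrand are sums of terms $\varphi_1(X)$ and $\varphi_1(X)\varphi_2(X')$, with $|\varphi_l|\le\|Z_l\|$ and total weight $O(1)$. The same holds for their $s$-derivatives. For $\zeta=0$, the first derivative of $\Phi$ is $-B\operatorname{Re}\mathbb E(u+v+w)$, which vanishes on $\mathcal V$. This gives (b).

Lemma 1(a) also gives $\|(\nabla^2\Psi(0)-Q)Z\|_*\lesssim\delta\|Z\|$. Finally, $\Psi(s,0)=0$, $\langle\nabla\Phi(0),e_n\rangle=-B\,\mathbb E_\Omega1$ and $\|e_n\|\lesssim B$. With (10), these facts prove everything except the lower bound in (a).

**Step 2: a variance inequality.** For $A\le1$, the lower bound will follow from $Q\succeq BI$, shown in Step 3. Let $A\ge1$. For any $w$, put $n_j=|[d_jw]_\circ|_2$. We claim

$$\mathbb E_z\operatorname{Var}_{j\sim\mu}\big(\operatorname{Re}d_jw(z)\big)\gtrsim\lambda\max_j\langle j\rangle^{-4}n_j^2. \tag{11}$$

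Write the variance as a sum over pairs of indices. Keep only the pairs $(-l,j-l)$ with $0\le l\le J$ and $1\le j\le J$. Each has weight $\mu_{-l}\mu_{j-l}\gtrsim\lambda/J^2$, and the corresponding difference is $\operatorname{Re}(\omega_ld_jw(z-l))$.

On $0\le l\le J$, we have $\cos(2\pi l/p)\ge1/2$, and the numbers $k\tan(2\pi l/p)$ are bounded and have variance $\gtrsim1$. Hence the average over $l$ of $(\operatorname{Re}\omega_l\xi)^2$ is $\gtrsim[\xi]_\circ^2$. The left side of (11) is therefore $\gtrsim\lambda\bar n^2$, where $\bar n^2=J^{-1}\sum_{j=1}^Jn_j^2$.

The identity $d_{l+j}w(z)=d_lw(z)+\bar\omega_ld_jw(z+l)$ gives

$$n_{l+j}\le n_l+C\langle l\rangle n_j,\qquad n_{-j}\lesssim\langle j\rangle n_j.$$

For $0\le j\le J$, write $j=l+(j-l)$ and average over $1\le l\le J$. This gives $n_{\pm j}\lesssim\bar n$. A general $j$ is reached in $O(\langle j\rangle)$ such steps, so $n_j\lesssim\langle j\rangle^2\bar n$. This proves (11).

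**Step 3: coercivity.** Let $Z=(u,v,w)\in\mathcal V$ have common mean $iy_0$. Put $u^\circ=u-iy_0$, $v^\circ=v-iy_0$ and $w^\circ=w+2iy_0$. Pairwise independence of $x,y,x+y$ gives

$$\langle Z,QZ\rangle=\frac{A^2}\varepsilon\,\mathbb E\Big[\operatorname{Var}_\mu\operatorname{Re}(u^\circ d_j1)+\operatorname{Var}_\mu\operatorname{Re}(v^\circ d_j1)+\operatorname{Var}_\mu\operatorname{Re}d_jw^\circ\Big]+6By_0^2+B|Z|^2.$$

In particular, $Q\succeq BI$. For $A\ge1$, we have $A^2/\varepsilon\asymp B^2k^4/\lambda$. For a constant function $\xi$, the choice $j=\pm J$ gives $k^2\max_j\langle j\rangle^{-2}[d_j\xi]_\circ\gtrsim[\xi]$. Apply (11) to $w^\circ$ and to each of the constants $u^\circ(x)$ and $v^\circ(y)$. We obtain $\langle Z,QZ\rangle\gtrsim\|(u^\circ,v^\circ,w^\circ)\|^2$.

Averaging over translations does not increase the norm, and $\mathbb Ew^\circ=3iy_0$. Hence this norm also controls $Bk|y_0|$, and therefore $\|Z\|$. ∎

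### A4.3 First-order effect of sampling

We will use the following form of Gronwall's inequality. For $Y\ge0$ and a fixed $c_0>0$,

$$Y'\le(2B'/B-c_0B)Y+Bb_0\quad\Longrightarrow\quad Y(s)\lesssim e^{-c_0(s-s_0)/2}Y(s_0)+b_0. \tag{12}$$

It holds because $2B'/B=6(B-1)/B$ exceeds $c_0B/2$ only on an $s$-interval of bounded length.

Let $\Gamma(s)\in\mathcal V$ be the solution of

$$B\Gamma'=-(Q\Gamma+N)$$

that stays bounded as $s\to-\infty$. It exists and is unique because $Q\succeq BI$.

As $A\to0$, the potential $\Psi$ tends to

$$\Psi_-(\Delta)=\mathbb E_\Omega1-\operatorname{Re}\mathbb E_\Omega(1+u(x))(1+v(y))(1+w(x+y))+\tfrac12|\Delta|^2.$$

Correspondingly, $Q=Q_-+O(A)$ and $N=N_-+O(A\delta)$. Thus $\Gamma=\Gamma_-+O(A\delta)$, where $\Gamma_-=-Q_-^{-1}N_-$.

**Lemma 3 (Linear response).** *For all $s$, $\|\Gamma\|+B|\Gamma'|\lesssim|\zeta|_{\rm m}$. Outside an event of probability at most $p^{-2}$, also $\sup_s\|\Gamma\|_\infty\lesssim\delta$.*

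*Proof.* **Step 1: mean-square bound.** Put $Z=Q\Gamma+N$, so that $Z'=-QZ/B+Q'\Gamma+N'$. Lemma 2 and (9) give

$$(B^2|\Gamma|^2)'\le2BB'|\Gamma|^2-c_0B\|\Gamma\|^2+CB|\zeta|_{\rm m}^2,$$

$$(|Z|^2)'\le-c_0B|Z|^2+CB\big(\|\Gamma\|^2+|\zeta|_{\rm m}^2\big).$$

Add a small multiple of the second inequality to the first and apply (12). This gives $|Z|\lesssim|\zeta|_{\rm m}$. The bound on $\|\Gamma\|$ follows from $\|\Gamma\|^2\lesssim\langle\Gamma,Z-N\rangle$. The argument is valid for every real array $\zeta$.

**Step 2: entrywise bound at fixed $s$.** Each weighted real or imaginary part in the definition of $\|\Gamma\|_\infty$ is a linear form $\sum\beta_{xy}\zeta(x,y)$. The map $\zeta\mapsto\Gamma$ commutes with translations of $(x,y)$. Applying Step 1 to an array of independent standard Gaussians therefore gives $\sum\beta_{xy}^2\lesssim1/p$.

An array with a single unit entry has $|\zeta|_{\rm m}\lesssim p^{-3/2}$, so Step 1 and (9) give $|\beta_{xy}|\lesssim1/p$. By Bernstein's inequality, the form is $O(\delta)$ with any prescribed polynomially small failure probability.

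**Step 3: all $s$.** On $p^{-1}\le A\le p^5$, the bound on $\Gamma'$ and (9) reduce the claim to a net of polynomial size. For $A\le p^{-1}$, use $\Gamma=\Gamma_-+O(A\delta)$ and (9).

For $A\ge p^5$, the norm $\|\cdot\|/B$ does not depend on $s$. By the formula for $\nu_j$, the weights $\nu_{\pm1}$ converge with error $O(1/B)$. The remaining $\nu_j$ with $j\neq0$, and $\varepsilon$, are exponentially small in $B$. So in this norm $Q/B^2$ and $N/B$ converge, with errors $O(1/B)$ and $O(\delta/B)$. Together with $|Q\Gamma+N|\lesssim\delta$, this gives $\|\Gamma-\Gamma_+/B\|\lesssim\delta/B$ for a fixed $\Gamma_+$. By (9), the bound at $A=p^5$ extends to all larger $A$. ∎

### A4.4 Proof of Theorem 1

Fix $\Omega$ and $(g_h)$ satisfying Proposition 1 and Lemmas 1 and 3. Constants in $O_*$ may depend on these data and on $p,H,q$. They do not depend on $t$, on $\sigma$, or on the parameter $\Lambda$ below.

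**Step 1: entrance.** Let $\Delta_*$ be the coordinate (5) of $\theta_*$, so $|\Delta_*|\lesssim\eta$. The point $\theta_*$ is critical for $F/(|a||b||c|)$. In the coordinates (5), this function equals

$$\frac{\operatorname{Re}\mathbb E_\Omega(1+u)(1+v)(1+w)}{\sqrt{(1+|u|^2)(1+|v|^2)(1+|w|^2)}}.$$

Criticality, Lemma 1(a) and the bound $|F|\lesssim|a||b||c|$ give

$$|Q_-\Delta_*+N_-|\lesssim\delta|\Delta_*|+|\Delta_*|^2.$$

Since $Q_-\succeq I$ and $\eta$ is small, we get $|\Delta_*|\lesssim\delta$, and then $|\Delta_*-\Gamma_-|\lesssim\delta^2$.

Choose a slow time before $\tau_{h_*}$ at which the isolated winner has $\rho=\Lambda$, with $\Lambda$ large. Let $t_0$ be the corresponding physical time. Write the true winner in the form (5), and put $\Xi=\Delta-\Gamma(s)$. For small $\sigma$, at time $t_0$,

$$\rho\asymp\sigma\Lambda,\qquad\|\Xi\|\lesssim\delta^2,\qquad|\theta_h|\le C_*\sigma\quad(h\ne h_*).$$

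Here $C_*=O_*(1)$, because the other clocks exceed $\tau_{h_*}$. We work on the maximal interval starting at $t_0$ on which

$$\rho\ge\rho(t_0)/2,\qquad\|\Xi\|\le\delta^{7/5},\qquad|\theta_h|\le2C_*\sigma\quad(h\ne h_*). \tag{13}$$

On this interval $\|\Delta\|\lesssim\delta$ and $\|\Delta\|_\infty\lesssim\delta+\sqrt p\,\delta^{7/5}=o(1)$. By Lemma 2, $\Psi$ is uniformly strongly convex in $\|\cdot\|$ on the segment from $\Gamma$ to $\Delta$.

**Step 2: the equation for $\Delta$.** The loss is unchanged when the three factors of an atom are rescaled with product one. Hence GF conserves the differences of their squared norms, which are $O_*(\sigma^2)$. For large $\Lambda$, the three numbers $\mathbf m=\rho^2(|\alpha|^{-2},|\beta|^{-2},|\gamma|^{-2})$ are therefore $1+O(\delta^2)$.

Let a dot denote $(\rho^2/\kappa)\,d/dt$. Put $\xi=(\dot\alpha/\alpha,\dot\beta/\beta,\dot\gamma/\gamma)$ and $G=\nabla\Phi/B$. With componentwise products, (1) reads

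$$\dot\Delta+\xi(\mathbf 1+\Delta)=-\mathbf mG+e. \tag{14}$$

The term $e$ comes from the other atoms, which multiply each softmax probability by $1+O_*(\sigma^3)$. The first-derivative estimate in Lemma 2 and (9) give $|e|=O_*(\sigma^3)$, so $|e|\le\delta^2$ for small $\sigma$.

The orthogonal complement $\mathcal C$ of $\mathcal V$ in $\mathcal W$ consists of the constant triples with real sum. It contains $\xi$, since $\sum_n\xi_n=3\dot s$. Pairing (14) with $\mathbf 1$ and using Lemma 2(d) gives

$$\dot s=1+O(\delta). \tag{15}$$

In particular $\rho$ increases, and $s$ can serve as time.

For $\tau\in\mathcal C$, the scaling invariance and Lemma 2(d) give

$$\langle G,\tau(\mathbf 1+\Delta)\rangle=\langle\mathbf 1,\tau\rangle\,\langle G,(1+u,0,0)\rangle=-\langle\mathbf 1,\tau\rangle(1+O(\delta)).$$

Thus $|P_{\mathcal C}G+\mathbf 1|\lesssim\delta(1+|G|)$, and so $|G|\lesssim1+|P_{\mathcal V}G|$. Projecting (14) onto $\mathcal C$ gives $|\xi-\mathbf 1|\lesssim\delta(1+|G|)$. Now project (14) onto $\mathcal V$, use $P_{\mathcal V}G+\Delta=\nabla\Psi/B$, and divide by (15). With $\mathfrak g=|\nabla\Psi(\Delta)|$, we obtain

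$$|\Delta'+\nabla\Psi(\Delta)/B|\lesssim\delta\,\mathfrak g/B+\delta^2. \tag{16}$$

**Step 3: Euclidean distance to the linear response.** By Lemmas 2(c) and 3,

$$\|\nabla\Psi(\Gamma)+B\Gamma'\|_*\lesssim\delta^2. \tag{17}$$

Let $P=B^2|\Xi|^2$. Strong convexity, (9), (16) and (17) give

$$P'\le(2B'/B)P-c_0B\|\Xi\|^2+C\|\Xi\|(B\delta^2+\delta\mathfrak g).$$

By Young's inequality and (9), with a smaller $c_0$,

$$P'\le(2B'/B-c_0B)P+C_4(B\delta^4+\delta^2\mathfrak g^2/B).$$

By (16) and Lemma 2(c),

$$\frac d{ds}\Psi(s,\Delta)\le-\frac{\mathfrak g^2}{2B}+CB\delta^2,\qquad|\Psi|\lesssim\delta^2. \tag{18}$$

Apply (12) to the nonnegative function $P+2C_4\delta^2\Psi+C\delta^4$. This yields

$$B|\Xi|\lesssim\delta^2. \tag{19}$$

**Step 4: distance in the adapted norm.** Put

$$V=\Psi(\Delta)-\langle N,\Gamma\rangle-\tfrac12\langle\Gamma,Q\Gamma\rangle=\Psi(\Delta)-\Psi(\Gamma)+O(\delta^3).$$

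The subtracted terms have derivative $\langle N',\Gamma\rangle+\frac12\langle\Gamma,Q'\Gamma\rangle-B|\Gamma'|^2=O(\delta^2)$. Hence (18) gives $V'\le-\mathfrak g^2/(2B)+CB\delta^2$.

By convexity and (19), $\Psi(\Delta)-\Psi(\Gamma)\le\mathfrak g|\Xi|\lesssim\mathfrak g\delta^2/B$. If $V\ge C_5\delta^3$ with $C_5$ large, then $\mathfrak g\gtrsim C_5B\delta$, and so $V'<0$. Since $V\lesssim\delta^3$ at $t_0$, this bound persists.

On the other hand, strong convexity, (17) and (19) give

$$\Psi(\Delta)-\Psi(\Gamma)\ge c_0\|\Xi\|^2-C\delta^2\|\Xi\|-C\delta^3.$$

Therefore $\|\Xi\|\lesssim\delta^{3/2}$, which strictly improves the second bound in (13).

**Step 5: the other clocks stop.** By (7), the error probability of every input pair is $O(\lambda)$. Hence $|d\theta_h/dt|\le O_*(1)\lambda|\theta_h|^2$ for $h\ne h_*$. By (7) and (15),

$$\int_{t_0}^t\lambda\,dt\lesssim\int_{s(t_0)}^\infty\frac{\rho^2}{mB}\,ds\lesssim\frac1{\sigma\Lambda}+p^{4/3}.$$

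Take $\Lambda$ large and then $\sigma$ small. Then $1/|\theta_h|$ decreases by at most $1/(4C_*\sigma)$, so $|\theta_h|\le\frac43C_*\sigma$.

All the bounds in (13) have been strictly improved. GF of a smooth nonnegative loss exists globally, so they hold for all $t\ge t_0$. By (15), $ds/dt$ is bounded below on compact $s$-intervals, and hence $A\to\infty$.

**Step 6: conclusion.** We have $\|\Delta\|_\infty\lesssim\delta+\sqrt p\,\delta^{3/2}=o(p^{-1/20})$. By (6) and (7), for every pair $(x,y)$, observed or not,

$$|\ell(x,y)+\log\mu_0|\lesssim\lambda\big(\|\Delta\|_\infty+O_*(\sigma^3)\big).$$

Since $-\log\mu_0\ge\lambda$, this proves claim 1 for $t\ge t_0$. On $[0,t_0]$, all logits tend to zero uniformly as $\sigma\to0$, so claim 1 holds there too.

Claim 2 follows because $\mu_0\to1$. For claim 3, the other atoms are controlled by Step 5, and $|\Delta|\lesssim\delta/B\to0$. The conserved norm differences then give $|\alpha|,|\beta|,|\gamma|\sim\rho$. Substituting into (5) gives both stated limits. ∎

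## A5 Comparison with maximum margin: proof

The limiting margin follows from Theorem 1(3).

Let $n=\lceil8\log p\rceil$, and choose $r_1,\dots,r_n$ independently and uniformly in $\mathbb Z_p$. For each $j\ne0$, Hoeffding's inequality gives

$$\mathbb P\Big(\sum_l\cos(2\pi r_lj/p)>n/2\Big)\le e^{-n/8}\le1/p.$$

Some choice therefore makes all $p-1$ of these sums at most $n/2$. The atoms $(\chi_{r_l},\chi_{r_l},\bar\chi_{r_l})$ then have logit gap at least $n/2$ and $|U|^2=3n$. Their normalized margin is $\Omega(n^{-1/2})$.

For an arbitrary labelling $Y:\mathbb Z_p^2\to\mathbb Z_p$, use the $pn$ atoms

$$\big(\sqrt p\,\mathbf 1_{\{x_0\}},\ \chi_{r_l}(Y(x_0,\cdot)),\ \bar\chi_{r_l}\big),\qquad x_0\in\mathbb Z_p,\quad 1\le l\le n.$$

The logit gap is at least $\sqrt p\,n/2$ and $|U|^2=3pn$. The normalized margin is therefore $\Omega(p^{-1}n^{-1/2})$, which proves Corollary 1. ∎
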